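# The Price of Missing Acknowledgments in Online Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— A controller that sends commands over a jammed or congested link may know neither the loss statistics nor which packets were lost. We determine what this costs in a variant of the online LQG problem of Aggarwal, Velicheti and Başar. The plant is known and fully observed, the noise is nondegenerate, and the costs are bounded and uniformly positive definite. An oblivious adversary chooses the costs and any loss pattern within a loss-rate budget. Against mean-square strongly stable gains, regret $\tilde{\mathcal O}(\sqrt T)$ is always achievable without acknowledgments. We prove an $\Omega(\sqrt T)$ lower bound for every stable plant whose input passes through a one-step buffer, provided that the benchmark contains all small gains and the cost bounds are far enough apart. For every other plant the regret is polylogarithmic, and with acknowledgments it is polylogarithmic for all plants. Our algorithms are not computationally efficient.**

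## I. Introduction

Wireless control loops share their medium with other users, so operating costs and link quality often vary together. Many protocols also return no acknowledgment (ACK). The classical theory of such loops assumes fixed costs and Bernoulli losses of known probability [2], [3]. Aggarwal, Velicheti and Başar [1] allowed the costs to change adversarially. Building on [4], they gave an $\mathcal O(\sqrt T)$ regret bound against mean-square strongly stable (MSSS) gains.

Their benchmark has a property that ordinary mean-square stability lacks. An MSSS gain is stable under *every* loss pattern of the prescribed rate, as defined by the duration budget used for denial-of-service attacks [5]. One can therefore keep the benchmark, discard the statistical model of the channel, and ask whether $\sqrt T$ survives and whether it can be improved.

Call $(A,B)$ *buffered* if $A\ne0$, $B\ne0$ and $\operatorname{range}A\cap\operatorname{range}B=\{0\}$. Equivalently, $A$ and $B$ are nonzero and, in suitable coordinates,
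$$A=\begin{bmatrix}A_{11}&A_{12}\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\B_2\end{bmatrix},$$
which describes a plant with a one-step input delay. For bounded, uniformly positive definite costs, our contributions are as follows.

(a) Without ACKs, every controller has regret $\Omega(\sqrt T)$ on every stable buffered plant. This requires that the benchmark contain all small gains and that the cost bounds be far enough apart.

(b) Without ACKs, $\tilde{\mathcal O}(\sqrt T)$ is achievable on every plant.

(c) The regret is polylogarithmic on all plants other than the stable buffered ones, and on all plants when ACKs are available.

Polylogarithmic regret is known for strongly convex costs over a perfect link [6]–[8]. Those methods reconstruct the disturbances, as does the work on known time-varying systems [9]. Here $X_{k+1}-AX_k$ does not determine the disturbance, so the benchmark trajectories cannot be simulated. For unknown time-varying systems with adversarial disturbances, [10] gives a linear lower bound against disturbance-based policies and a nonparametric upper bound against state feedback. Learning an unknown plant together with a constant loss probability is treated in [11]. We know of no earlier sharp rate for arbitrary unacknowledged losses.

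Several ideas below come from elsewhere. The lower bound uses the mechanism of [12], in which a nearly zero optimal gain hides a parameter. Inferring delivery from the plant response goes back at least to [13]. Our small step from one policy toward another resembles [14], and occasional paid observation follows [15]. Using a Jensen gain to pay for learning and switching is the approach of [8], [16]. The main new step is to obtain that gain without simulating any trajectory (Proposition 1).

We state the problem in Sec. II, study the benchmark in Sec. III, and construct the policy in Sec. IV. Sec. V contains the regret bounds, Sec. VI an example, and Sec. VII a discussion. Two appendices complete the proofs.

*Notations:* $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. They do not depend on $T$ or on the adversary's choices. We write $\operatorname{polylog}T$ for $C(\log T)^C$ and $\mu f$ for $\int f\,d\mu$, and we set $\operatorname{var}(\mu):=\iint|K-K'|^2\,d\mu(K)\,d\mu(K')$.

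## II. Problem Formulation

The plant is
$$X_{k+1}=AX_k+\alpha_kBU_k+W_k,\qquad X_1=0, \tag{1}$$
with known $A,B$, state $X_k\in\mathbb R^n$ and input $U_k\in\mathbb R^m$. The $W_k$ are independent $\mathcal N(0,I)$ vectors. Any positive definite covariance takes this form after a change of state coordinates.

Fix $p\in(0,1)$, $\bar p:=1-p$ and $N_0\ge1$. The delivery bits $\alpha_k\in\{0,1\}$ are arbitrary, subject to
$$\sum_{k\in\mathcal I}(1-\alpha_k)\le p|\mathcal I|+N_0\quad\text{for every interval }\mathcal I. \tag{2}$$
As in [1], the cost of a controller $\mathcal C$ is
$$J_T(\mathcal C):=\mathbb E\sum_{k=1}^Tc_k,\qquad c_k:=X_k^\top Q_kX_k+\alpha_kU_k^\top R_kU_k .$$
We assume $\underline qI\preceq Q_k\preceq\zeta I$ and $\underline rI\preceq R_k\preceq\zeta I$, with known $\underline q\ge0$, $\underline r>0$ and $\zeta$.

The costs and bits are fixed in advance. The controller may randomize. After choosing $U_k$, it sees $Q_k$, $R_k$ and $X_{k+1}$. Unless ACKs are explicitly granted, it sees neither $\alpha_k$ nor the number $c_k$.

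**Problem 1.** *Determine the growth of*
$$\mathcal R_T^*:=\inf_{\mathcal C}\ \sup_{\{\alpha_k,Q_k,R_k\}}\Big[J_T(\mathcal C)-\inf_{K\in\mathcal M}J_T(K)\Big],$$
*where $K$ denotes the policy $U_k=KX_k$ and $\mathcal M$ is defined next.*

## III. The Benchmark Policy Set $\mathcal M$

**Definition 1** ([1]). *Let $\kappa>0$ and $\gamma_1,\gamma_2\in(0,1)$ satisfy $\bar p(1-\gamma_1)^2+(1-\gamma_2)^2<1$. A gain $K$ is MSSS if $\|K\|\le\kappa$ and some $Z$ satisfies*
$$\|Z\|\|Z^{-1}\|\le\kappa,\quad \|Z^{-1}(A+BK)Z\|\le1-\gamma_1,\quad \|Z^{-1}AZ\|\le(1-\gamma_2)/\sqrt p .$$

We let $\mathcal M$ be the set of these gains and assume that it is nonempty. If $A$ is (Schur) stable, suitable parameters make $\mathcal M$ contain a neighborhood of $0$. Indeed, choose $Z$ with $\|Z^{-1}AZ\|<\varrho<1$, and take $1-\gamma_1=\varrho$, $1-\gamma_2=\sqrt p\,\varrho$ and $\kappa=\|Z\|\|Z^{-1}\|$.

Put $F_k^K:=A+\alpha_kBK$ and $\Phi^K_{k,j}:=F^K_{k-1}\cdots F^K_j$. A bounded set $\mathcal K$ of gains is *uniformly stable* if $\|\Phi_{k,j}^K\|\le C\rho^{k-j}$ for all $K\in\mathcal K$ and all patterns obeying (2).

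**Lemma 1.** *$\mathcal M$ is uniformly stable.*

*Proof.* Let $\lambda_1=(1-\gamma_1)^2$ and $\lambda_0=\max\{\lambda_1,(1-\gamma_2)^2/p\}$. Then $\bar p\lambda_1+p\lambda_0<1$. Over $L$ steps, (2) and the weighted AM–GM inequality give
$$\|\Phi^K_{j+L,j}\|^2\le\kappa^2\lambda_1^L(\lambda_0/\lambda_1)^{pL+N_0}\le C(\bar p\lambda_1+p\lambda_0)^L.\qquad\square$$

On any uniformly stable set, telescoping the product gives
$$\|\Phi^K_{k,j}-\Phi^{K'}_{k,j}\|\le C\rho^{k-j}|K-K'|. \tag{3}$$
Hence the state covariance $\Sigma_k^K$ and the expected stage cost
$$\ell_k(K):=\operatorname{Tr}\big((Q_k+\alpha_kK^\top R_kK)\Sigma_k^K\big)$$
are bounded and Lipschitz in $K$. The same holds for the cost-to-go matrices, which solve
$$P_k=Q_k+\alpha_kK^\top R_kK+(F_k^K)^\top P_{k+1}F_k^K. \tag{4}$$

For $\mathcal I=[t_0,t_1)$ and $S\succeq0$, let $J^S_{\mathcal I}(\pi;x)$ be the expectation of $\sum_{k\in\mathcal I}c_k+X_{t_1}^\top SX_{t_1}$ under $\pi$, starting from $X_{t_0}=x$. Solve (4) with $P_{t_1}=S$, and write the input of $\pi$ as $U_k=KX_k+V_k$. Expanding $c_k+X_{k+1}^\top P_{k+1}X_{k+1}$ and summing gives the standard identity
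$$J^S_{\mathcal I}(\pi;x)-J^S_{\mathcal I}(K;x)=\sum_{k\in\mathcal I}\alpha_k\,\mathbb E\big[2V_k^\top G_kX_k+V_k^\top H_kV_k\big], \tag{5}$$
where $G_k=R_kK+B^\top P_{k+1}(A+BK)$ and $H_k=R_k+B^\top P_{k+1}B$.

The next lemma identifies plants for which gains that barely move the state can be ignored.

**Lemma 2.** *Suppose that $A$ is not stable, or that $\underline q>0$ and $\operatorname{range}A\cap\operatorname{range}B\ne\{0\}$. Then there are $s_0>0$ and a uniformly stable set $\mathcal K$ such that $\|BK\|\ge s_0$ on $\mathcal K$ and $\inf_{\mathcal K}J_T\le\inf_{\mathcal M}J_T+C$ for all admissible costs and patterns.*

*Proof.* If $A$ is not stable, take $\mathcal K=\mathcal M$. The spectral radius of $A+BK$ is at most $1-\gamma_1$, so by continuity $BK$ stays away from $0$.

Otherwise choose $u,x$ with $Bu=Ax\ne0$. Put $\Sigma_\infty=\sum_{i\ge0}A^i(A^i)^\top$ and $K_0=-\varepsilon ux^\top\Sigma_\infty^{-1}$. Small gains are uniformly stable, and $\Sigma_k^{K_0}=\Sigma_\infty+\mathcal O(\varepsilon+\rho^k)$. Apply (5) around the zero gain, so that $G_k=B^\top P_{k+1}A$. For $k<T$,
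$$\operatorname{Tr}(K_0^\top G_k\Sigma_\infty)=-\varepsilon(Bu)^\top P_{k+1}(Bu)\le-\varepsilon\underline q|Bu|^2 .$$
By (2), $J_T(K_0)-J_T(0)\le-c\varepsilon T+C\varepsilon^2T+C$. Fix a small $\varepsilon$.

For $K\in\mathcal M$, (5) also gives $J_T(K)-J_T(0)\ge-C\|BK\|T$. So for small $s_0$ the set $\mathcal K=\{K_0\}\cup\{K\in\mathcal M:\|BK\|\ge s_0\}$ has the required properties. $\square$

## IV. Policy Computation without Acknowledgments

The cost is not convex in $K$. With ACKs, one could average the trajectories of several gains and do strictly better than their average cost. We now obtain the same improvement without ACKs, using a nonlinear policy and the following elementary fact.

**Lemma 3.** *Let $g_1,\dots,g_L$ be functions on a closed ball $D$, jointly continuous in the argument and in a parameter from a compact set. Suppose that they are linearly independent for each parameter value. Then there are functions $f_i$ supported on $D$, bounded uniformly in the parameter, with $\int f_ig_j=\mathbf 1\{i=j\}$.*

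*Proof.* The Gram matrix of the $g_j$ is continuous and invertible, so its inverse is bounded. Apply this inverse to $(g_j)$. $\square$

**Proposition 1.** *Let $\mathcal K$ be uniformly stable and fix $C_0>0$. For each finitely supported distribution $\mu$ on $\mathcal K$ there is a randomized policy $\pi_\mu$, using neither ACKs nor cost matrices, such that*
$$J^S_{\mathcal I}(\pi_\mu;x)\le\int J^S_{\mathcal I}(K;x)\,d\mu(K)-\big(c|\mathcal I|-C(1+|x|^2)\big)\operatorname{var}(\mu) \tag{6}$$
*for all admissible costs and patterns, all $\mathcal I=[t_0,t_1)$, all $x$, and all $0\preceq S\preceq C_0I$. Its states satisfy*
$$|X_k|\le C\rho^{k-t_0}|x|+C\sum_{j=t_0}^{k-1}\rho^{k-j}(1+|W_j|). \tag{7}$$

*Proof.* Draw two gains independently from $\mu$. Label them $K,K'$ so that $s:=\|BK\|\ge\|BK'\|$, and put $\delta=K'-K$. We construct a policy $\pi$ of the form
$$U_k=KX_k+V_k,\qquad V_k=\eta\,\delta\,(X_k+Y_k).$$
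The bounded vector $Y_k$ will make $\mathbb E[(X_k+Y_k)X_k^\top]$ imitate the second moment of the state under $K'$.

The construction uses constants $d\ge2$, $M\ge3$ and $\eta\le1/2$, fixed at the end. Only the constants written $C_*$ may depend on $d$ and $M$. If $s=0$, take $Y_k=0$. Both gains then produce the same states, and the matrix $\Xi_k$ of Step 3 vanishes. So assume $s>0$ until Step 4.

*Step 1: estimating one bit.* Let $v$ be a top right singular vector of $BK$, of unit length. Define
$$\mathcal G=\{z:|z|\le M,\ |v^\top z|\ge1/M\},\qquad D=\{z:|z-2v|\le1\}\subset\mathcal G.$$
Suppose that $X_j\in\mathcal G$ and $|BV_j|\le s/(2M)$. Put $y=AX_j$ and $BU_j=\beta e$ with $|e|=1$. Then $s/(2M)\le\beta\le C_*$.

Let $\varphi$ be the standard Gaussian density. The conditional density of $X_{j+1}$ is
$$\varphi(z-y)\big(1+\alpha_j\beta g(z)\big),\qquad g(z)=\frac{\exp(\beta e^\top(z-y)-\beta^2/2)-1}{\beta}.$$
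The function $g$ extends continuously to $\beta=0$ as $e^\top(z-y)$.

Both $\{1,g\}$ and $\{z_i,z_ig\}_{i\le n}$ are linearly independent on $D$, including at $\beta=0$. Indeed, a linear relation would extend to $\mathbb R^n$ by analyticity, and $g\to\infty$ along every ray that makes an acute angle with $e$.

Apply Lemma 3 to these two families multiplied by $\varphi(z-y)$, and rescale by $s/\beta\le2M$ where needed. We obtain observable scalars $f_j^0,f_j^1$ and vectors $\psi_j^0,\psi_j^1$. They are bounded by $C_*$, vanish unless $X_{j+1}\in D$, and satisfy
$$\mathbb E_j f_j^i=(s\alpha_j)^i,\qquad \mathbb E_j[\psi_j^iX_{j+1}^\top]=(s\alpha_j)^iI\qquad(i=0,1).$$
Here $\mathbb E_j$ conditions on the history through $U_j$, and $0^0=1$. Set all four to zero when $X_j\notin\mathcal G$.

*Step 2: the correction.* For $k>t_0+d$, let
$$\Gamma_k=\sum_{j=k-d}^{k}\Big(\Phi^{K'}_{k,j}(\Phi^{K'}_{k,j})^\top-\Phi^K_{k,j}(\Phi^K_{k,j})^\top\Big).$$
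By (3), $\|\Gamma_k\|\le C|\delta|$. Expanding the products and using $\alpha_j^2=\alpha_j$, we can write
$$\Gamma_k=\sum_{\iota\in\{0,1\}^d}\Gamma^\iota\prod_{j=k-d}^{k-1}(s\alpha_j)^{\iota_j}$$
with known matrices $\Gamma^\iota$. Each occurrence of $\alpha_j$ comes with a factor $BK$ or $BK'$, of norm at most $s$. Hence $\|\Gamma^\iota\|\le C_*$, however small $s$ is. Define
$$Y_k=\sum_\iota\Gamma^\iota\,\psi_{k-1}^{\iota_{k-1}}\prod_{j=k-d}^{k-2}f_j^{\iota_j}\quad(k>t_0+d),\qquad Y_k=0\quad(k\le t_0+d).$$

Inductively, $|Y_k|\le C_*$. When $X_k\in\mathcal G$ this gives $|BV_k|\le2\eta s(M+C_*)$, which is at most $s/(2M)$ for small $\eta$. So the hypothesis of Step 1 is maintained. Since $D\subset\mathcal G$, successive conditioning yields
$$\mathbb E[Y_kX_k^\top]=\Pr(X_{k-d}\in\mathcal G)\,\Gamma_k. \tag{8}$$
For small $\eta$, products of the matrices $F_k^K+\eta\alpha_kB\delta$ still decay exponentially, and $\eta|Y_k|\le1$. This proves (7), with constants independent of $d$ and $M$.

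*Step 3: the error.* Let $\Sigma_k,\Sigma_k'$ be the second moments of the state under $K,K'$, started from $x$. Put
$$\Xi_k=\mathbb E[(X_k+Y_k)X_k^\top]-\Sigma'_k,\qquad h_k=\rho^{k-t_0}|x|^2.$$
The state under $\pi$ differs from the state under $K$ by $\sum_j\Phi^K_{k,j+1}\alpha_jBV_j$. Therefore
$$\|\mathbb E X_kX_k^\top-\Sigma_k\|\le C_*\eta|\delta|(1+h_k).$$
For $k>t_0+d$ we also have
$$\|\Sigma_k'-\Sigma_k-\Gamma_k\|\le C|\delta|(\rho^d+h_k),\qquad \Pr(X_{k-d}\notin\mathcal G)\le C/M+Ch_{k-d}.$$
The first bound follows from (3). The second follows from (7), Markov's inequality, and the fact that $v^\top X_{k-d}$ has a density bounded by $(2\pi)^{-1/2}$.

For the first $d+1$ steps, $\|\Xi_k\|\le C_*|\delta|(1+|x|^2)$. Combining these bounds with (8) gives
$$\sum_{k\in\mathcal I}\|\Xi_k\|\le|\delta|\Big[(C\rho^d+C/M+C_*\eta)|\mathcal I|+C_*(1+|x|^2)\Big].$$
Moreover, $\sum_{\mathcal I}\mathbb E|V_k|^2\le C_*\eta^2|\delta|^2(|\mathcal I|+|x|^2)$.

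*Step 4: the gain.* Abbreviate $J^S_{\mathcal I}(\cdot\,;x)$ to $J$. Apply (5) to $K'$, and use $H_k\succeq\underline rI$ and $\Sigma_k'\succeq I$ for $k>t_0$:
$$2\sum_{\mathcal I}\alpha_k\operatorname{Tr}(G_k^\top\delta\Sigma_k')\le J(K')-J(K)-\underline r|\delta|^2(\bar p|\mathcal I|-N_0-1).$$
Now apply (5) to $\pi$, for which $\mathbb E[V_kX_k^\top]=\eta\delta(\Sigma'_k+\Xi_k)$:
$$J(\pi)\le(1-\eta)J(K)+\eta J(K')-\eta\underline r|\delta|^2(\bar p|\mathcal I|-N_0-1)+C\eta|\delta|\sum_{\mathcal I}\|\Xi_k\|+C\sum_{\mathcal I}\mathbb E|V_k|^2.$$
Choose $d$ and $M$ large, and then $\eta$ small. By Step 3,
$$J(\pi)\le(1-\eta)J(K)+\eta J(K')-|\delta|^2\big(c|\mathcal I|-C(1+|x|^2)\big).$$
Finally, run $\pi$ with probability $1/(2(1-\eta))$ and $K'$ otherwise. Each gain then has weight $1/2$, and averaging over the pair gives (6). $\square$

## V. Regret Analysis

We first state the lower bound.

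**Theorem 1.** *Let $A$ be stable and $(A,B)$ buffered. There is a constant $c_{AB}\ge1$, depending only on $A$ and $B$, with the following property. If $\zeta>\max\{\underline r,c_{AB}\underline q\}$ and $\mathcal M$ contains a neighborhood of $0$, then*
$$\mathcal R_T^*\ge c\sqrt T\quad\text{for all large }T.$$

*The same lower bound holds if (2) is replaced by independent losses whose unknown probabilities satisfy $|p_k-p|\le T^{-1/4}$.*

*Proof.* See Appendix B. $\square$

The upper bounds use one algorithm in three modes.

- **Pilot mode** takes $\mathcal K=\mathcal M$ and $\gamma=T^{-1/2}$.
- **ACK mode** takes $\mathcal K=\mathcal M$ and $\gamma=1/2$.
- **Passive mode** takes $\mathcal K$ from Lemma 2 and $\gamma=1/2$.

Set $\tau=\lceil\log^3T\rceil$ and $\bar N=\lceil5\log_2T\rceil$. The constant $\epsilon$ and the step size $\lambda$ are fixed in Appendix B.

---

**Algorithm 1** Learning under arbitrary losses

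1. Let $\mu$ be uniform on a $1/T$-net $\mathcal K_T\subset\mathcal K$ with $\log|\mathcal K_T|\le C\log T$.
2. **for** each epoch **do**
3. Draw $N\in\{0,\dots,\bar N\}$ with $\Pr(N\ge i)=\gamma^i$ for $i\le\bar N$. The epoch lasts $(N+1)\tau$ steps.
4. If $N=0$, run $\pi_\mu$ and leave $\mu$ unchanged.
5. If $N\ge1$, draw $K\sim\mu$ and apply $U_k=KX_k$. In pilot mode, add $\pm u$, where $u$ is a minimum-norm vector with $|Bu|=\log T$, and choose the sign so that $|BU_k|\ge\log T$.
6. If $N\ge1$, form the estimates $\hat\ell_t$ of Lemma 5 for the last $N\tau$ steps. Put $g(K')=\sum_t(\hat\ell_t(K')-\epsilon|K'-K|^2)$ and update $\mu(K')\propto\mu(K')e^{-\lambda g(K')}$.
7. **end for**

---

**Theorem 2.** *In the setting of Problem 1:*

1. *Without ACKs, $\mathcal R_T^*\le\sqrt T\operatorname{polylog}T$.*
2. *With ACKs, $\mathcal R_T^*\le\operatorname{polylog}T$.*
3. *Without ACKs, $\mathcal R_T^*\le\operatorname{polylog}T$ if $A$ is not stable, or if $\underline q>0$ and $(A,B)$ is not buffered.*

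*Proof.* See Appendix B. $\square$

Thus, when $\underline q>0$, only stable buffered plants can have more than polylogarithmic regret. Under the conditions of Theorem 1, all of them have minimax regret $\tilde\Theta(\sqrt T)$.

## VI. An Example

Consider
$$A=\begin{bmatrix}a&1\\0&b\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad a\ne0,\quad |b|<1 .$$
This controllable plant is buffered exactly when $b=0$. Table I gives the rates for $\underline q>0$, assuming the conditions of Theorem 1 in the first row.

| Plant | With ACKs | Without ACKs |
|---|---|---|
| $\lvert a\rvert<1$, $b=0$ | at most polylog | $\tilde\Theta(\sqrt T)$ |
| $\lvert a\rvert<1$, $b\ne0$ | at most polylog | at most polylog |
| $\lvert a\rvert\ge1$ | at most polylog | at most polylog |

TABLE I: Minimax regret for the example.

In the first row, some positive definite costs make it optimal to do almost nothing. A controller that does almost nothing learns almost nothing about its link. In the other rows, the gains worth considering move the state by a definite amount, and the response of the plant substitutes for an ACK.

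## VII. Conclusion & Discussions

The $\sqrt T$ rate of [1] survives, up to logarithms, when the channel has no statistical model. It is then unimprovable for stable buffered plants under the conditions of Theorem 1. For uniformly positive definite costs, it improves to polylogarithmic on all other plants.

*Relation to Bernoulli losses:* The budget (2) does not hold for every Bernoulli sample path, and we assume $R_k\succeq\underline rI$. Theorem 2 therefore does not contain the theorem of [1]. Theorem 1 does not cover a known constant loss probability with losses independent of the costs. It does show that an uncertainty of $T^{-1/4}$ in the loss probabilities forces $\sqrt T$ regret.

*Open cases:* Algorithm 1 maintains $T^{\mathcal O(nm)}$ weights, and the power of $\log T$ in passive mode depends on the problem constants. We have not determined the rate when $R_k$ may degenerate, or when the sensor link also loses packets.

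## References

[1] S. Aggarwal, R. K. Velicheti, and T. Başar, "Learning to control under communication constraints," *IEEE Control Systems Letters*, 2023.

[2] O. C. Imer, S. Yüksel, and T. Başar, "Optimal control of LTI systems over unreliable communication links," *Automatica*, 2006.

[3] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, 2007.

[4] A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, and K. Talwar, "Online linear quadratic control," *ICML*, 2018.

[5] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Automatic Control*, 2015.

[6] N. Agarwal, E. Hazan, and K. Singh, "Logarithmic regret for online control," arXiv:1909.05062.

[7] M. Simchowitz, "Making non-stochastic control (almost) as easy as stochastic," arXiv:2006.05910.

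[8] Y. Xu, "Online control via counterfactual tracking," arXiv:2607.13029.

[9] P. Gradu, E. Hazan, and E. Minasyan, "Adaptive regret for control of time-varying dynamics," arXiv:2007.04393.

[10] E. Minasyan, P. Gradu, M. Simchowitz, and E. Hazan, "Online control of unknown time-varying dynamical systems," arXiv:2202.07890.

[11] R. Singh and P. R. Kumar, "Learning in networked control systems," arXiv:2003.09596.

[12] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," arXiv:2002.08095.

[13] M. Epstein, L. Shi, and R. M. Murray, "An estimation algorithm for a class of networked control systems using UDP-like communication schemes," *IEEE CDC*, 2006.

[14] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.

[15] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Information Theory*, 2005.

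[16] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi, "A regret-variance trade-off in online learning," *NeurIPS*, 2022.

## Appendix A

Throughout, $T$ is large. Every epoch lasts at least $\tau$ steps, so uniform stability and (7) give
$$|X_k|\le C\big(\log T+\max_{j<k}|W_j|\big) \tag{9}$$
along Algorithm 1. Hence, for some $C_1$, all states up to time $2T$ have norm at most $C_1\log T$, except with probability $e^{-c\log^2T}$. Call an epoch starting at $t_0$ *regular* if $|X_{t_0}|\le C_1\log T$.

Let $\mathcal Q$ be the space of polynomials of degree at most two on $\mathbb R^n$, with a fixed norm. Fix $t>t_0$ and define operators on $\mathcal Q$ by
$$(\mathcal T^K_jq)(x)=\mathbb E\,q(F_j^Kx+W)\quad(j<t),\qquad (\mathcal T_t^Kq)(x)=q(0)\,x^\top(Q_t+\alpha_tK^\top R_tK)x,$$
where $W\sim\mathcal N(0,I)$. Then $(\mathcal T^K_{t_0}\cdots\mathcal T^K_t1)(X_{t_0})$ is the conditional expectation of $c_t$ under $K$.

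**Lemma 4.** *Suppose that a gain $K\in\mathcal K$ with $\|BK\|\ge s_0$ is applied on $[t_0,t]$. Let $t\in\mathcal J\subset(t_0,t]$. For $j\in\mathcal J$, let $\mathcal O_j$ be a linear operator on $\mathcal Q$ that is a known function of $\alpha_j$, with norm at most $o_j$ for both values of $\alpha_j$. For $j\notin\mathcal J$, let $\mathcal O_j=\mathcal T^K_j$. Then $(\mathcal O_{t_0}\cdots\mathcal O_t1)(X_{t_0})$ has a conditionally unbiased estimate, computable without ACKs, of magnitude at most*
$$\prod_{j\in\mathcal J}Co_j\big(1+|X_{j-1}|+|X_j|+|X_{j+1}|\big)^C .$$

*Proof.* Let $v$ be a unit top right singular vector of $BK$. We build two weights for each $j\in\mathcal J$.

*A weight that removes weakly excited states.* Given $X_{j-1}$, the variable $v^\top X_j$ has law $\mathcal N(\nu_0,1)$ or $\mathcal N(\nu_1,1)$, with known means. Put $\theta=(1+|\nu_0|+|\nu_1|)^{-1}$ and $z=v^\top X_j/\theta$.

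Multiply either density of $z$ by a polynomial of degree at most 9. The result has the form $e^{-\theta^2z^2/2}y(z)$, where
$$(\partial-\theta\nu_0)^{10}(\partial-\theta\nu_1)^{10}y=0 .$$
The twenty fundamental solutions $y_i$ with standard initial data are linearly independent on $[1,2]$. They depend continuously on $(\theta\nu_0,\theta\nu_1)\in[-1,1]^2$, and $\theta\in[0,1]$.

Apply Lemma 3 to $g_i=e^{-\theta^2z^2/2}y_i$. It gives a bounded function $f$, supported on $[1,2]$, with $\int fg_i=\int_{-1}^1g_i$ for all $i$. Set $w_j=\mathbf 1\{|z|\ge1\}+f(z)$.

The component of $X_j$ orthogonal to $v$ is conditionally independent of $z$. Therefore, for either value of $\alpha_{j-1}$, multiplication by $w_j$ preserves the conditional expectation of every polynomial in $X_j$ of degree at most 9. Also, $w_j\ne0$ implies $|BKX_j|\ge s_0\theta$.

*A weight that implements $\mathcal O_j$.* Suppose $w_j\ne0$, and put $y=AX_j$ and $b=BKX_j$. We seek a polynomial $f_j$ of degree at most 7 such that, for both values of $\alpha_j$,
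$$\mathbb E[f_j(X_{j+1})q(X_{j+1})\mid X_j]=(\mathcal O_jq)(X_j)\qquad\text{for all }q\in\mathcal Q. \tag{10}$$
The map $f_j\mapsto h$, where $h(x)=\mathbb Ef_j(x+W)$, is a linear bijection on such polynomials. By Gaussian integration by parts, (10) prescribes the value, gradient and Hessian of $h$ at $y$ and at $y+b$.

Let $h_0,h_1$ be the quadratics with these data, and let $\chi(u)=10u^3-15u^4+6u^5$. Then
$$h(x)=h_0(x)+\chi\big(b^\top(x-y)/|b|^2\big)\big(h_1(x)-h_0(x)\big)$$
meets both prescriptions. Its coefficients are at most $Co_j(1+|X_j|+\theta^{-1})^C$.

*The estimate.* Take $\prod_{j\in\mathcal J}w_jf_j(X_{j+1})$, interpreted as zero if some $w_j=0$. The stated bound follows from $\theta^{-1}\le C(1+|X_{j-1}|)$.

Put $q_j=\mathcal O_j\cdots\mathcal O_t1$ and $q_{t+1}=1$. We claim that, given the states through time $j$, the product of the factors with index at least $j$ has mean $w_jq_j(X_j)$ if $j\in\mathcal J$, and $q_j(X_j)$ otherwise. This follows by backward induction. At step $j$, any factor $w_{j+1}$ multiplies a polynomial in $X_{j+1}$ of degree at most 9, so it can be dropped. Then (10), or the definition of $\mathcal T_j^K$, applies. Since $t_0\notin\mathcal J$, the claim proves unbiasedness. $\square$

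**Lemma 5.** *Fix $\epsilon>0$. In each mode there is $\Lambda=\operatorname{polylog}T$ with the following property. For an epoch with $N\ge1$ and gain $K$, each time $t\ge t_0+\tau$ in it, and each $K'\in\mathcal K$, one can compute $\hat\ell_t(K')$ with $|\hat\ell_t(K')|\le\Lambda|K'-K|$. If the epoch is regular, then, conditionally on the past, $N$ and $K$,*
$$\big|\mathbb E\hat\ell_t(K')-\ell_t(K')+\ell_t(K)\big|\le\epsilon|K'-K|^2+\mathcal O(T^{-3}).$$

*Proof.* Put $\delta=K'-K$. In every mode we clip the estimate to $[-\Lambda|\delta|,\Lambda|\delta|]$. With ACKs, $\ell_t(K')-\ell_t(K)$ is known exactly.

In pilot mode, decode $\alpha_k$ according to whether $X_{k+1}-AX_k$ is closer to $0$ or to $BU_k$. This is correct whenever $|W_k|<\frac12\log T$. Compute the loss difference from the decoded bits, starting the covariances from zero at $t_0$. The bias is $\mathcal O(\rho^\tau+\Lambda e^{-c\log^2T})$.

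In passive mode, let $\mathcal D_j=\mathcal T_j^{K'}-\mathcal T_j^K$, whose norm is at most $C|\delta|$. Up to $\mathcal O(\rho^\tau\log^2T)$, telescoping gives
$$\ell_t(K')-\ell_t(K)=\sum_{j=t_0}^t\big(\mathcal T^K_{t_0}\cdots\mathcal T^K_{j-1}\mathcal D_j\mathcal T^{K'}_{j+1}\cdots\mathcal T^{K'}_t1\big)(X_{t_0}).$$
Let $\Sigma_j$ be the conditional second moment of $X_j$. For $j<t$, the $j$th term is
$$\operatorname{Tr}\Big[(\Phi^{K'}_{t,j+1})^\top(Q_t+\alpha_tK'^\top R_tK')\Phi^{K'}_{t,j+1}\Big(F_j^{K'}\Sigma_j(F_j^{K'})^\top-F_j^K\Sigma_j(F_j^K)^\top\Big)\Big].$$

The term $j=t_0$ is $\mathcal O(T^{-3})$, and we drop it. For $j<t-d$, replace $K'$ by $K$ in all operators to the right of $\mathcal D_j$. By (3), this changes the $j$th term by at most
$$C\rho^{t-j}|\delta|^2\big(1+\rho^{j-t_0}|X_{t_0}|^2\big).$$
Choose a constant $d\ge1$ so that the total change is at most $\epsilon|\delta|^2+\mathcal O(T^{-3})$.

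Every remaining term now has the form in Lemma 4, with $|\mathcal J|\le d+1$. There are at most $(\bar N+1)\tau$ terms. The sum of their estimates is at most $|\delta|\operatorname{polylog}T$ when all states in the epoch are $\mathcal O(\log T)$. This fails with probability at most $e^{-c\log^2T}$, and the sum has second moment at most $\operatorname{polylog}T$. By Cauchy–Schwarz, clipping changes the mean by $\mathcal O(T^{-3})$. $\square$

## Appendix B

*Proof of Theorem 1.*

*Step 1: costs for which doing nothing is optimal.* Since the ranges intersect trivially, there is a projection $\Pi$ onto $\operatorname{range}A$ with $\Pi B=0$. Let $\bar P$ solve $\bar P-A^\top\bar PA=I$, and put
$$P=\Pi^\top\bar P\Pi+L(I-\Pi)^\top(I-\Pi),\qquad Q=P-A^\top PA.$$
Then $B^\top PA=0$ and $Q=I+\Pi^\top\bar P\Pi-\bar P+L(I-\Pi)^\top(I-\Pi)$. On $\ker(I-\Pi)$, the quadratic form of $Q$ equals $|x|^2$. Hence $Q\succ0$ for large $L$, and then $P\succeq Q$.

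Let $c_{AB}=\lambda_{\max}(P)/\lambda_{\min}(Q)$. After rescaling, $\underline qI\prec Q\preceq P\prec\zeta I$. Put $R=\frac12(\underline r+\zeta)I$.

Choose a small symmetric $E$ with $G:=B^\top EA\ne0$. A multiple of $yz^\top+zy^\top$, with nonzero $y\in\operatorname{range}B$ and $z\in\operatorname{range}A$, will do. Let $\vartheta,\sigma_0,\sigma_1,\dots$ be independent uniform signs. For $k<T$ set
$$Q_k=Q+\sigma_{k-1}E-\sigma_kA^\top EA,\qquad R_k=R-\sigma_kB^\top EB,$$
and set $Q_T=P+\sigma_{T-1}E$, $R_T=R$. These costs are admissible when $E$ is small.

For the zero gain, (4) is solved by $P_k=P+\sigma_{k-1}E$. With $H=R+B^\top PB$, identity (5) gives, for every controller,
$$J_T(\mathcal C)-J_T(0)=\sum_{k<T}\mathbb E\,\alpha_k\big[U_k^\top HU_k+2\sigma_kU_k^\top GX_k\big]+\mathbb E\,\alpha_TU_T^\top RU_T. \tag{11}$$

*Step 2: the channel.* Let $\mathcal S$ be the set of multiples of $\lceil1/p\rceil$, and let $a_0=1/2$. Outside $\mathcal S$, put $\alpha_k=1$. On $\mathcal S$, draw the bits conditionally independently, with
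$$\Pr(\alpha_k=1\mid\vartheta,\sigma)=a_0+\vartheta\Delta\sigma_k,\qquad\Delta=c_1T^{-1/4}.$$
Every outcome obeys (2). From now on, expectations include $\vartheta$, $\sigma$ and $\alpha$.

Let $\mathcal F_k$ be generated by $X_1,\dots,X_k$, by $\sigma_0,\dots,\sigma_{k-1}$, and by the controller's random seed. Then $U_k$ is $\mathcal F_k$-measurable. Given $\vartheta$, the pair $(\alpha_k,\sigma_k)$ is independent of $\mathcal F_k$, and
$$\mathbb E[\alpha_k\sigma_k\mid\vartheta]=\vartheta\Delta\,\mathbf 1\{k\in\mathcal S\}.$$

*Step 3: the comparator.* Take $K_\vartheta=-\vartheta\omega\Delta G$ for a small constant $\omega>0$. This gain lies in $\mathcal M$ for large $T$. Its covariances are bounded, and they dominate $I$ for $k\ge2$. By (11),
$$\mathbb E[J_T(K_\vartheta)-J_T(0)]\le C\omega^2\Delta^2T-c\,\omega\Delta^2T\le-c\Delta^2T. \tag{12}$$

*Step 4: the information.* Let $\mathcal E=\sum_{k<T}\mathbb E|U_k|^2$. We may assume $\mathcal E<\infty$, since otherwise the expected cost is infinite.

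Let $\varphi_b$ be the $\mathcal N(b,I)$ density. For $k\in\mathcal S$, given $\vartheta$, $\mathcal F_k$ and $\sigma_k$, the vector $X_{k+1}-AX_k$ has a mixture density with components $\varphi_b$ and $\varphi_0$, where $b=BU_k$. The mixture weights stay away from $0$ and $1$, and they change by $2\Delta$ with $\vartheta$.

Bounding relative entropy by chi-square divergence, the divergence between the two mixtures is at most
$$C\Delta^2\int\frac{(\varphi_b-\varphi_0)^2}{\varphi_b+\varphi_0}\le C\Delta^2\int\big(\sqrt{\varphi_b}-\sqrt{\varphi_0}\big)^2\le C\Delta^2|b|^2.$$
Steps outside $\mathcal S$ contribute nothing. By the chain rule, the mutual information between $\vartheta$ and $\mathcal F_k$ is at most $C\Delta^2\mathcal E$. For $\hat\vartheta_k=\mathbb E[\vartheta\mid\mathcal F_k]$, Pinsker's inequality gives
$$\mathbb E\hat\vartheta_k^4\le\mathbb E\hat\vartheta_k^2\le C\Delta^2\mathcal E .$$

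*Step 5: the learner.* Write $X_k=X_k^0+D_k$, where $X_k^0$ is the uncontrolled state. Since $A$ is stable, $\mathbb E|X_k^0|^4\le C$ and $\sum_{k<T}|D_k|^2\le C\sum_{k<T}|U_k|^2$. By (11) and Hölder's inequality,
$$\begin{aligned}\mathbb E[J_T(\mathcal C)-J_T(0)]&\ge c\mathcal E-C\Delta\sum_{k<T}\mathbb E\big[|\hat\vartheta_k||U_k||X_k|\big]\\&\ge(c-C\Delta)\mathcal E-C\Delta(\Delta^2\mathcal E)^{1/4}\sqrt{T\mathcal E}\\&\ge-C\Delta^6T^2.\end{aligned}$$
The last step is Young's inequality. Together with (12),
$$\mathbb E[J_T(\mathcal C)-J_T(K_\vartheta)]\ge(c\,c_1^2-Cc_1^6)\sqrt T .$$
Choose $c_1\le1$ small. Some deterministic outcome of $(\vartheta,\sigma,\alpha)$ attains at least this average, which proves the first claim.

For the second claim, let $\mathcal S$ contain every step and take $a_0=\bar p$. Steps 3–5 are unchanged, because small gains are stable under all loss patterns. At the end, fix only $\vartheta$ and $\sigma$. $\square$

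*Proof of Theorem 2.* If $A=0$ or $B=0$, then (5) around the zero gain has $G_k=0$, so the zero input is optimal. Otherwise, use pilot mode for part 1, ACK mode for part 2, and passive mode for part 3. In the last case the hypothesis of Lemma 2 holds.

For the analysis, extend the game with $\alpha_k=1$ and $Q_k=R_k=\zeta I$ for $k>T$, and finish the epoch containing $T$. This can only increase the learner's cost. It adds at most $\operatorname{polylog}T$ to the cost of any gain in $\mathcal K$.

Consider epoch $e$, with interval $\mathcal I=[t_0,t_1)$ and distribution $\mu_e$. Write $v_e=\operatorname{var}(\mu_e)$, and let $\mathbb E_e$ condition on the history before the epoch's random draws. We give the estimates for regular epochs. By (9) and Cauchy–Schwarz, the other epochs contribute $\mathcal O(1)$ in total.

*Step 1: one epoch of control.* Let $P_k^K$ be the bounded solution of (4). Define
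$$\Psi_t(K,x)=x^\top P_t^Kx-\operatorname{Tr}(P_t^K\Sigma_t^K)+\sum_{k=t}^{t+\tau-1}\ell_k(K),\qquad L_e(K)=\sum_{k=t_0+\tau}^{t_1+\tau-1}\ell_k(K).$$
If the gain $K$ is used throughout a fixed interval $\mathcal I$, then (4) gives
$$\mathbb E\Big[\sum_{\mathcal I}c_k+\Psi_{t_1}(K,X_{t_1})\Big]=\Psi_{t_0}(K,X_{t_0})+L_e(K).$$

Now draw $K\sim\mu_e$, and replace $\Psi_{t_1}(K,\cdot)$ by its $\mu_e$-average. The left side changes by
$$-\tfrac12\iint\operatorname{Tr}\big[(P_{t_1}^K-P_{t_1}^{K'})(S^K-S^{K'})\big]\,d\mu_e\,d\mu_e\le C(1+|X_{t_0}|^2)v_e,$$
where $S^K$ is the conditional second moment of $X_{t_1}$ under $K$.

With probability at least $1/2$ we have $N=0$, and Proposition 1 applies with $S=\int P^K_{t_1}d\mu_e$. Also, $\tau$ dominates $1+|X_{t_0}|^2$. Hence, for some $c_0>0$ independent of $\epsilon$ and $\lambda$,
$$\mathbb E_e\Big[\sum_{\mathcal I}c_k+\mu_e\Psi_{t_1}(\cdot,X_{t_1})\Big]\le\mu_e\Psi_{t_0}(\cdot,X_{t_0})+\mathbb E_e\,\mu_eL_e-c_0\tau v_e+\gamma\Pi_T. \tag{13}$$
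In pilot mode, $\Pi_T=\operatorname{polylog}T$ bounds the expected cost of a probing epoch, including its terminal quadratic. In the other modes, $\Pi_T=0$.

*Step 2: changing the distribution.* Let $g_e$ be the function in line 6 of Algorithm 1, with $g_e=0$ if $N=0$. By Lemma 5, $|g_e(K')|\le\Lambda_1|K'-K|$ with $\Lambda_1=\operatorname{polylog}T$. Take $\lambda$ small enough that $\lambda|g_e|\le1$. Then
$$\big|d\mu_{e+1}/d\mu_e-1\big|\le C\lambda(|g_e|+\mu_e|g_e|).$$
The function $\Psi_{t_1}(\cdot,x)$ is $C(\tau+|x|^2)$-Lipschitz, and $\mathbb E_e[|X_{t_1}|^2\mid K,N]\le C\tau$. Subtracting the constant $\Psi_{t_1}(K,X_{t_1})$ before integrating gives
$$\mathbb E_e\big|(\mu_{e+1}-\mu_e)\Psi_{t_1}(\cdot,X_{t_1})\big|\le C\lambda\Lambda_1\tau v_e. \tag{14}$$

*Step 3: learning.* Fix $K^*\in\mathcal K_T$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives the usual exponential-weights bound
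$$\sum_e\big(\mu_eg_e-g_e(K^*)\big)\le\frac{\log|\mathcal K_T|}{\lambda}+\lambda\sum_e\mu_e(g_e^2).$$
Here $\mathbb E_e\,\mu_e(g_e^2)\le\gamma\Lambda_1^2v_e$.

Number the blocks of length $\tau$ that start at $t_0$ as $0,1,2,\dots$. For $1\le i\le\bar N$, block $i$ is estimated with probability $\gamma^i$ and appears in $L_e$ with probability $\gamma^{i-1}$. Block $\bar N+1$ appears in $L_e$ with probability at most $T^{-5}$.

Up to the remainder in Lemma 5, the term $-\epsilon|K'-K|^2$ makes the bias of each summand of $g_e(K')$ lie in $[-2\epsilon|K'-K|^2,0]$. Since $\mathbb EN\le2\gamma$,
$$\mathbb E_e\big[\mu_eg_e-g_e(K^*)\big]\ge\gamma\,\mathbb E_e\big[\mu_eL_e-L_e(K^*)\big]-4\epsilon\gamma\tau v_e-\mathcal O(T^{-2}).$$
Summing over the at most $T$ epochs and dividing by $\gamma$ gives
$$\mathbb E\sum_e\big[\mu_eL_e-L_e(K^*)\big]\le\frac{C\log T}{\gamma\lambda}+(4\epsilon\tau+\lambda\Lambda_1^2)\,\mathbb E\sum_ev_e+C. \tag{15}$$

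*Step 4: summation.* Choose $\epsilon=c_0/8$. Then choose $\lambda=1/\operatorname{polylog}T$ so that also
$$\lambda\Lambda_1^2+C\lambda\Lambda_1\tau\le c_0\tau/2 .$$
Sum (13) and (14) over the epochs, and use (15). The total coefficient of $\mathbb E\sum_ev_e$ is nonpositive. The potentials telescope, the first being at most $C\tau$ and the last at least $-C$. Moreover, $\sum_eL_e(K^*)\le J_T(K^*)+\operatorname{polylog}T$. Therefore
$$J_T(\mathcal C)-J_T(K^*)\le\frac{\operatorname{polylog}T}{\gamma}+\gamma T\,\Pi_T .$$

Passing from the net to $\mathcal K$ costs $\mathcal O(1)$ because the $\ell_k$ are Lipschitz. In passive mode, passing from $\mathcal K$ to $\mathcal M$ costs $\mathcal O(1)$ by Lemma 2. Pilot mode has $\gamma=T^{-1/2}$, which gives part 1. The other modes have $\gamma=1/2$ and $\Pi_T=0$, which gives parts 2 and 3. $\square$
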